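# A Rate-Optimal Advanced Step Real Time Iteration for Control-Affine Systems with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how closed-loop performance scales with processor speed for a class of stochastic Nonlinear Model Predictive Control (NMPC) problems. We consider control-affine systems on a finite horizon with additive nondegenerate white noise, bounded data, a compact convex input set and a quadratic control cost. The coefficients of the control are Lipschitz in the state and ½-Hölder in time, while drift and state cost need only be measurable. We give a multi-level advanced step scheme that makes a bounded number of model evaluations per sample. With sampling time $h$ and $n$ states, its expected cost exceeds that of the globally optimal stochastic feedback by $O(nh\log^2(1/h))$, with all computational delay included. Conversely, every controller that makes $S$ model evaluations loses at least a constant times $(\log S)^2/S$ on some problem of the class. For fixed dimensions, the minimax loss at processor speed $S$ is therefore $\Theta((\log S)^2/S)$.**

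## I. Introduction

An NMPC controller has to compute while the plant keeps moving. The Real Time Iteration (RTI) [5] responds to this by doing one Newton-type step per sample. The Multi-Level Iteration (MLI) [3] updates different parts of the problem data at different rates. The Advanced Step Controller [23] solves the problem at a predicted state and corrects the result with a tangential predictor. Nurkanović, Zanelli, Albrecht and Diehl [20] combined these ideas in the Advanced Step Real Time Iteration (AS-RTI), whose purpose is an adjustable trade-off between computation and control performance. Error bounds for all four MLI levels are given in [7], and closed-loop stability of real-time schemes is studied in [22].

These results bound the error of particular schemes. They do not tell us the best performance that a given processor can deliver. Moreover, their benchmark is fully converged nominal NMPC. When disturbances make the measured state differ from the predicted one, this benchmark is in general suboptimal [17], and further iterations do not remove the gap. The proper benchmark is then the optimal stochastic feedback.

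Monte Carlo methods can approximate this feedback in high dimensions. Path integral control [15], [2] does so for unconstrained problems in which the control cost is matched to the noise. Multilevel Picard methods [6] are more general. For semilinear heat equations with Lipschitz, gradient-dependent nonlinearities, they give the solution and its gradient at one point with accuracy $\varepsilon$ at cost $O(\varepsilon^{-2-\delta})$, for every $\delta>0$ [12]. Polynomial bounds for discrete-time Bellman equations are given in [1].

If such a method is restarted at every sample, with $S$ evaluations per unit time, its squared error is at best of order $1/(Sh)$. Holding the control adds a term of order $h$, and the best balance is $S^{-1/2}$. The work closest to ours is [13], which approximates a whole solution path of a backward stochastic differential equation at cost $O(\varepsilon^{-2-\delta})$. It does so offline, and for nonlinearities that do not depend on the gradient, which excludes the control problems considered here.

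### A. Contributions and Outline

We determine the optimal trade-off for finite-horizon, input-constrained, control-affine problems with additive nondegenerate noise and bounded data (Assumption 1). Drift and state cost may be nonconvex and discontinuous.

- Theorem 4 shows that a bounded amount of work per sample gives a closed-loop loss of $O(nh\log^2(1/h))$ relative to the optimal stochastic feedback. The work bound is deterministic, and no offline phase is needed. For comparison, a nominal RTI on the same grid evaluates up to $1/h$ stages per sample.
- Theorem 5 shows that $S$ model evaluations force a worst-case loss of order $(\log S)^2/S$, even if they cause no delay and all other computation is free. Together, the two theorems give the minimax rate in fixed dimension (Corollary 6).
- Proposition 7 shows that holding the control can by itself cost order $h$. At a given sampling time and dimension, unlimited computation therefore improves on our worst-case bound by at most a factor of order $\log^2(1/h)$.

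These are complexity results. The constants in the upper bound are very large, and the lower bound of Theorem 5 uses discontinuous state costs.

Section II states the problem and the model of computation. Section III presents the building blocks, and Section IV assembles the algorithm. The upper bound is proved in Section V and the lower bounds in Section VI.

## II. Stochastic NMPC with Limited Computation

Write $z=(t,x)$ and $z_t=(t,x_t)$. We consider the optimal control problem

$$
\begin{aligned}
\min_{u}\quad & J(u)=\mathbb E\int_0^1 c(z_t,u_t)\,dt &&\text{(1a)}\\
\text{s.t.}\quad & dx_t=b(z_t,u_t)\,dt+dW_t, &&\text{(1b)}\\
& u_t\in U. &&\text{(1c)}
\end{aligned}
$$

Here $x_0\in\mathbb R^n$ is given, $W$ is a standard Brownian motion in $\mathbb R^n$, $U\subset\mathbb R^{n_u}$, and

$$
b(z,u)=f(z)+G(z)u,\qquad c(z,u)=l(z)+d(z)^{\mathrm T}u+\tfrac12|u|^2 .
$$

The minimum over all nonanticipative controls is denoted by $J^*$, and $J(u)-J^*$ is the *loss*. We write $|\cdot|$ for the Euclidean and spectral norms.

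**Assumption 1:** (Data) There is $L\ge1$ such that:

1) $f,G,l,d$ are Borel measurable and bounded in norm by $L$;
2) $U$ is nonempty, compact and convex, and $|u|\le L$ on $U$;
3) $|G(z)-G(z')|+|d(z)-d(z')|\le L(|x-x'|+|t-t'|^{1/2})$.

Throughout, $C$ denotes positive constants that depend only on $L$ and $n_u$.

**Remark 1:** Other horizon lengths, constant invertible noise gains and constant positive definite control weights reduce to (1) by scaling. A $C^2$ terminal cost with bounded first and second derivatives can be absorbed into $l$ and $d$ by Itô's formula. These operations change $L$.

### A. Closed Loop and Computational Work

We use the weak formulation [16]. Under a reference measure $\mathbb P_0$, the path $x$ is a Brownian motion started at $x_0$, independent of the controller's random numbers. The closed-loop law is $d\mathbb P=Z_1\,d\mathbb P_0$, where

$$
Z_t=\exp\Big(\int_0^t b(z_s,u_s)^{\mathrm T}dx_s-\tfrac12\int_0^t|b(z_s,u_s)|^2ds\Big).
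$$

The norm $\|\cdot\|_q$ always refers to $L^q(\mathbb P_0)$. Since $b$ is bounded, $\mathbb E_0Z_1^2\le C$ and $\mathbb E_0Z_1^{-1}\le C$. The Cauchy–Schwarz inequality gives

$$
\mathbb E|X|\le C\|X\|_2,\qquad \|X\|_1^2\le C\,\mathbb E|X|^2. \tag{2}
$$

The same holds conditionally on the past at a stopping time.

The controller knows $x_0$, $U$ and $L$. A *model evaluation* returns $f,G,l,d$ at one point $z$ of its choice. A *work unit* consists of:

- one model evaluation;
- one projection onto $U$, which is a quadratic program in $n_u$ variables if $U$ is a polytope;
- $n^2$ elementary operations on real numbers, namely arithmetic, comparisons, $\exp$, $\log$, square roots, and drawing uniform or normal random numbers.

At *processor speed* $S$, each unit takes time $1/S$. It can use only measurements available at its start, and its results become available at its end.

### B. Optimality Conditions

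Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma I)$. Functions of $z$ are extended by zero to $t\ge1$. For a bounded scalar function $F$, define

$$
\Gamma(z;s,y)=\nabla_x\varphi_{s-t}(y-x),\qquad \mathcal KF(z)=\int_t^1\!\!\int\Gamma(z;s,y)F(s,y)\,dy\,ds .
$$

Let $\rho$ be uniform on $(0,1)$, and let $\zeta\sim\mathcal N(0,I)$ be independent of it. Substituting $s=t+\rho^2$ gives

$$
\mathcal KF(z)=\mathbb E_0[2\zeta F(z^+)],\qquad z^+=(t+\rho^2,\;x+\rho\zeta). \tag{3}
$$

Randomizations of this kind are used in [11], [12].

For $\lambda>0$ and a scalar or vector random field $X$, put

$$
[X]_q=\sup_z\,\sup_{|v|=1}e^{-\lambda(1-t)}\|v^{\mathrm T}X(z)\|_q .
$$

We omit $q$ if $X$ is deterministic. Let $\kappa=\|2\zeta_1e^{-\lambda\rho^2}\|_4$. This number does not depend on $n$, and it tends to zero as $\lambda\to\infty$. For scalar $X$ independent of $(\rho,\zeta)$, conditioning on $(\rho,\zeta)$ and Minkowski's inequality give, respectively,

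$$
[2\zeta X(z^+)]_4\le\kappa[X]_4,\qquad [\mathcal KX]_q\le\kappa[X]_q. \tag{4}
$$

Let $Q(z,u,p)=c(z,u)+p^{\mathrm T}b(z,u)$. The gradient $p$ of the value function is characterized by

$$
p=\mathcal KH,\qquad H(z)=\min_{u\in U}Q(z,u,p(z)). \tag{5}
$$

By (4), this is a contraction when $\kappa(L+L^2)\le\frac12$. Hence (5) has a unique bounded Borel solution, and $|p|,|H|\le C$. Put

$$
g=d+G^{\mathrm T}p,\qquad u^*=\operatorname{proj}_U(-g),\qquad R(z,u)=Q(z,u,p(z))-H(z).
$$

The next lemma is the standard verification argument.

**Lemma 1:** Let Assumption 1 hold. Every nonanticipative control satisfies

$$
J(u)-J^*=\mathbb E\int_0^1R(z_t,u_t)\,dt,\qquad R(z,u)\ge\tfrac12|u-u^*(z)|^2. \tag{6}
$$

If $u=\operatorname{proj}_U(-\hat g)$, then

$$
|u-u^*(z)|\le|\hat g-g(z)|,\qquad R(z,u)\le|\hat g-g(z)|\,|u-u^*(z)|. \tag{7}
$$

*Proof.* For smooth compactly supported $F$, Itô's formula gives

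$$
\int_0^1F(z_t)\,dt=\mathbb E_0\int_0^1F(z_t)\,dt+\int_0^1\mathcal KF(z_t)^{\mathrm T}dx_t .
$$

Both sides are continuous in $L^2(\mathbb P_0)$ under bounded pointwise convergence of $F$. By the monotone class theorem, the identity holds for $F=H$. Taking its expectation under $\mathbb P$ yields

$$
J(u)=\mathbb E_0\int_0^1H(z_t)\,dt+\mathbb E\int_0^1R(z_t,u_t)\,dt .
$$

Since $R\ge0$, with equality for the feedback $u^*$, the first term is $J^*$.

Up to a term independent of $u$, $R$ equals $\frac12|u|^2+g^{\mathrm T}u$. Strong convexity gives the inequality in (6). The first part of (7) holds because projections are nonexpansive. The second follows from $\frac12|u|^2+\hat g^{\mathrm T}u\le\frac12|u^*|^2+\hat g^{\mathrm T}u^*$. ■

## III. Algorithmic Ingredients

By (5), the current gradient is a weighted integral of $H$ over future times and states. Computing $H$ at such a point is an *advanced problem*. The current state enters only through the explicit kernel $\Gamma$. Advanced problems can therefore be solved early and reweighted later, as in the stochastic mesh method [4].

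### A. Inner Iterations on an Advanced Problem

We represent $H$ as the sum of the means of random corrections $D_0,D_1,\dots$. Fix a constant $K\ge1$, to be chosen in Lemma 2, and let $M_{j,i}=\lceil K\,64^j\,512^{-i}\rceil$. For $t\ge1$ put $D_j(z)=0$. For $t<1$, define recursively

$$
P_j(z)=\sum_{i=0}^{j-1}\big(\text{mean of }M_{j,i}\text{ copies of }2\zeta D_i(z^+)\big), \tag{8}
$$

$$
u_j(z)=\operatorname{proj}_U\big(-d(z)-\text{median of three copies of }G(z)^{\mathrm T}P_j(z)\big), \tag{9}
$$

$$
D_j(z)=2\,b(z,u_j)^{\mathrm T}\zeta\,D_{j-1}(z^+)+Q(z,u_j,P_{j-1})-Q(z,u_{j-1},P_{j-1}). \tag{10}
$$

The recursion starts with $P_0=0$ and $D_0=c(z,u_0)$. The median is taken componentwise, and all copies are independent. In (10), the four objects $u_j(z)$, $u_{j-1}(z)$, $P_{j-1}(z)$ and $\zeta D_{j-1}(z^+)$ are drawn once each, independently.

The telescoping comes from multilevel Monte Carlo [8], [10] and multilevel Picard iteration [6], and the median is a standard way to improve tails [18]. Formula (10) exploits that an error in the control affects the Hamiltonian only to second order. The same fact underlies the interpretation of policy iteration as Newton's method [21].

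### B. Tangential Predictor

An *anchor* $a=(t_a,x_a)$ is a past measurement. Linearizing $\Gamma$ in the state at $a$ gives, with $\sigma=s-t_a$,

$$
\Gamma_a(x;s,y)=\Big[\frac{y-x_a}{\sigma}+\Big(\frac{(y-x_a)(y-x_a)^{\mathrm T}}{\sigma^2}-\frac I\sigma\Big)(x-x_a)\Big]\varphi_\sigma(y-x_a). \tag{11}
$$

This is affine in $x$. Any number of advanced problems can thus be condensed into one vector and one matrix.

### C. Multi-Level Splitting

Let $h=1/N$ with an integer $N\ge2$, and let $\xi^k=x_{t_k}$ be the measurement at $t_k=kh$. Put

$$
\Lambda=\lceil\log_2N\rceil,\qquad \tau_m=2^m\Lambda h,\qquad r_m=144\,n\,\tau_m,\qquad m=0,\dots,\Lambda .
$$

The *periods* of level $m$ are the intervals $[i\tau_m,(i+1)\tau_m)$. During period $i\ge1$, the level uses as its anchor $a_m$ the measurement at time $\bar t_m=(i-1)\tau_m$. Its kernel is

$$
\Gamma^m(x;s,y)=\mathbf 1\{s\ge\bar t_m+r_m\}\,\Gamma_{a_m}(x;s,y).
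$$

During period $0$ we set $\Gamma^m=0$. Since $\tau_\Lambda\ge1$, we have $\Gamma^\Lambda=0$ on the whole horizon. At any time, therefore,

$$
\Pi(x):=\iint\Gamma^0H\,dy\,ds=\sum_{m=0}^{\Lambda-1}\iint(\Gamma^m-\Gamma^{m+1})H\,dy\,ds. \tag{12}
$$

The affine map $\Pi$ serves as the predictor for $p$. Its $m$-th term is fixed during period $i$ of level $m$, and it depends only on measurements up to time $(i-1)\tau_m$. A full period is available to prepare it.

## IV. The Stochastic Advanced Step Real Time Iteration

To estimate the $m$-th term of (12) for period $i\ge1$, choose an anchor $a$ and a random look-ahead $\sigma$ with density $\mu$:

- If $i\ge2$, take $a=a_{m+1}$ and $\sigma=r_m/\rho^2$. Then $\mu(\sigma)=\frac12r_m^{1/2}\sigma^{-3/2}$ on $[r_m,\infty)$.
- If $i=1$, take $a=a_m$ and $\sigma=\rho^2$. Then $\mu(\sigma)=\frac12\sigma^{-1/2}$ on $(0,1)$.

The advanced point and its affine weight are

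$$
\tilde z=(t_a+\sigma,\;x_a+\sqrt\sigma\,\zeta),\qquad w(x)=\frac{(\Gamma^m-\Gamma^{m+1})(x;\tilde z)}{\mu(\sigma)\,\varphi_\sigma(\sqrt\sigma\,\zeta)} .
$$

In both cases the law of $\tilde z$ covers the support of $\Gamma^m-\Gamma^{m+1}$ in $\{s<1\}$. Hence, for bounded $F$,

$$
\mathbb E_0[w(x)F(\tilde z)\mid\text{path}]=\iint(\Gamma^m-\Gamma^{m+1})F\,dy\,ds. \tag{13}
$$

The *batch* of level $m$ for this period is the affine map

$$
\Delta_m(x)=\sum_{j=0}^{\lfloor m/6\rfloor}\big(\text{mean of }\lceil2^m512^{-j}\rceil\text{ independent copies of }w(x)D_j(\tilde z)\big). \tag{14}
$$

For period $0$ we set $\Delta_m=0$. The controller uses $\hat\Pi=\sum_{m<\Lambda}\Delta_m$ in place of $\Pi$.

The levels take turns on the processor. We call a period of level $0$ a *frame*. A frame contains $\Lambda$ sampling intervals, one for each level, so level $m$ gets $2^m$ turns in each of its periods. Initially, $\hat\Pi$ and the accumulator below are zero, and the control on $[0,h)$ is any point of $U$.

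**Algorithm 1: Sampling interval $[t_k,t_{k+1})$**

*Feedback Phase:*

1. Measure $\xi^k$ and evaluate the model at $z_{t_k}$.
2. Compute $\hat g^k=d(z_{t_k})+G(z_{t_k})^{\mathrm T}\hat\Pi(\xi^k)$.
3. Compute $\operatorname{proj}_U(-\hat g^k)$, to be applied on $[t_{k+1},t_{k+2})$.

*Preparation Phase:*

4. Set $m=k\bmod\Lambda$. Spend at most $C_0$ work units continuing the batch (14) for the next period of level $m$.
5. Add to the accumulator the batch of level $m$ that is valid in the next frame.
6. If $m=\Lambda-1$, replace $\hat\Pi$ by the accumulator and reset the accumulator to zero.

Step 5 needs a new batch only in the last frame of a period, when level $m$ has had all its turns. The control is applied one sample late, so the feedback phase is not assumed to be instantaneous.

## V. Performance Estimate

We use the following inequality for independent real random variables:

$$
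\Big\|\sum_i(X_i-\mathbb E_0X_i)\Big\|_4^2\le7\sum_i\|X_i\|_4^2. \tag{15}
$$

To see it, let $Y_i=X_i-\mathbb E_0X_i$. Expanding the fourth power gives $\mathbb E_0(\sum Y_i)^4\le3(\sum\|Y_i\|_4^2)^2$, and $\|Y_i\|_4\le2\|X_i\|_4$. The same argument applies to conditionally independent variables centered at their conditional means.

The first lemma shows that the size of a correction is inversely proportional to its cost.

**Lemma 2:** Let Assumption 1 hold. There is $K$, depending only on $L$ and $n_u$, such that for all $z$ and $j\ge0$ one draw of $D_j(z)$ takes at most $C\,64^j$ work units, and

$$
\|D_j(z)\|_4\le C\,64^{-j},\qquad\Big|H(z)-\sum_{i=0}^j\mathbb E_0D_i(z)\Big|\le C\,64^{-j}. \tag{16}
$$

*Proof. Means.* Let $p_j=\mathbb E_0P_j$ and $H_j(z)=\mathbb E_0Q(z,u_j,p_j(z))$. By (3) and (8), $p_j-p_{j-1}=\mathcal K\mathbb E_0D_{j-1}$. Since $Q$ is affine in its last argument, independence in (10) gives $\mathbb E_0D_j=H_j-H_{j-1}$ for $j\ge1$. Also $\mathbb E_0D_0=H_0$. Therefore

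$$
\sum_{i\le j}\mathbb E_0D_i=H_j,\qquad p_{j+1}=\mathcal KH_j .
$$

*Error recursion.* Put

$$
\beta_j=[p_j-p],\quad\nu_j=[P_j-p_j]_4,\quad\delta_j=[D_j]_4,\quad\varepsilon_j=\beta_j+e^{2\lambda}\nu_j^2 .
$$

Until $\lambda$ and $K$ are chosen below, all constants are independent of them, and we assume $\kappa\le1$.

Let $X_j$ be the median in (9) minus $G^{\mathrm T}p_j$. The eighth power of the median of three numbers $y_1,y_2,y_3$ is at most $y_1^4y_2^4+y_1^4y_3^4+y_2^4y_3^4$. Applying this to each component gives $\|X_j\|_8\le Ce^\lambda\nu_j$.

Write $R_j=R(z,u_j)$ and $A=L|p_j-p|$. By (7), and by distinguishing the cases $|X_j|\le A$ and $|X_j|>A$,

$$
R_j\le(A+|X_j|)\min\{2L,\,A+|X_j|\}\le4LA+2|X_j|^2 .
$$

Hence $[R_j]_4\le C\varepsilon_j$. Since

$$
H_j-H=\mathbb E_0R_j+(p_j-p)^{\mathrm T}\mathbb E_0b(z,u_j),
$$

we also have $[H_j-H]\le C\varepsilon_j$.

The last two terms of (10) together equal

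$$
R_j-R_{j-1}+(p_{j-1}-p)^{\mathrm T}G(u_j-u_{j-1})+(P_{j-1}-p_{j-1})^{\mathrm T}G(u_j-u_{j-1}).
$$

The third term has weighted norm at most $2L^2\beta_{j-1}$. By (6), $|u_j-u_{j-1}|^2\le4(R_j+R_{j-1})$. By independence, the $L^4$ norm of the fourth term is thus at most

$$
Le^\lambda\nu_{j-1}\|u_j-u_{j-1}\|_4\le\tfrac L2\big(e^{2\lambda}\nu_{j-1}^2+4\|R_j\|_4+4\|R_{j-1}\|_4\big).
$$

Combining these bounds with (4) and (15), we find $C_1\ge1$ such that $\varepsilon_0,\delta_0\le C_1$ and, for $j\ge1$,

$$
\beta_j\le C_1\kappa\,\varepsilon_{j-1},\qquad\nu_j^2\le7\sum_{i<j}\frac{\delta_i^2}{M_{j,i}},\qquad\delta_j\le C_1(\kappa\,\delta_{j-1}+\varepsilon_j+\varepsilon_{j-1}). \tag{17}
$$

*Contraction.* Choose $\lambda$ such that $C_1\kappa\le1/128$. Put $C_2=130C_1^2$ and $K=16e^{2\lambda}C_2^2$. We claim that

$$
\varepsilon_j\le C_164^{-j},\qquad\delta_j\le C_264^{-j}.
$$

This holds for $j=0$. If it holds for all indices below $j$, then (17) gives

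$$
\beta_j\le\tfrac12C_164^{-j},\qquad e^{2\lambda}\nu_j^2\le\frac{7e^{2\lambda}C_2^2}{K\,64^j}\sum_{i\ge0}8^{-i}=\tfrac12\,64^{-j}.
$$

This proves the claim for $\varepsilon_j$. Then $\delta_j\le(\frac12C_2+65C_1^2)64^{-j}=C_264^{-j}$. Removing the weight costs a factor $e^\lambda$, and (16) follows.

*Work.* Let $\gamma_j64^j$ be the largest possible number of calls of the routines $D_i$ in one draw of $D_j$, including the draw itself. The total work is at most $C$ units per call. Formula (10) uses three copies of $P_j$, four of $P_{j-1}$ and one of $D_{j-1}$. Therefore

$$
\gamma_j\le1+8\cdot64^{-j}\sum_{i<j}M_{j,i}\,64^i\gamma_i\le1+\tfrac8{63}\max_{i<j}\gamma_i+8K\sum_{i<j}8^{-i}\gamma_i .
$$

For $\bar\gamma_j=\max_{i\le j}\gamma_i$ this implies $\bar\gamma_j\le2+16K\sum_{i<j}8^{-i}\bar\gamma_i$. The discrete Gronwall inequality gives $\bar\gamma_j\le2\prod_{i\ge0}(1+16K\,8^{-i})<\infty$. ■

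The second lemma shows that moving the anchor changes the tangential predictor only to second order, and it makes the dependence on $n$ explicit. We use two classical facts [14]. Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$. Mehler's formula states that, for $|\gamma|<1$,

$$
\varphi_{1-\gamma^2}(\zeta-\gamma\eta)=\varphi_1(\zeta)\sum_\alpha\gamma^{|\alpha|}\mathrm{He}_\alpha(\eta)\mathrm{He}_\alpha(\zeta),
$$

and the series may be differentiated termwise. Hypercontractivity states that every polynomial $Y$ of degree at most $j$ in Gaussian variables satisfies $\|Y\|_4\le3^{j/2}\|Y\|_2$.

**Lemma 3:** Let $a,a'$ be the points of the path at fixed times $t_a\le t_{a'}\le t$. Let $\sigma>0$ satisfy $\sigma\ge36n(t-t_a)$. Put $(s,y)=(t_a+\sigma,\,x_a+\sqrt\sigma\,\zeta)$, with $\zeta$ independent of the path. For a unit vector $v$, which may depend on the path, let

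$$
X_a=\frac{v^{\mathrm T}\Gamma_a(x_t;s,y)}{\varphi_\sigma(y-x_a)},\qquad X_{a'}=\frac{v^{\mathrm T}\Gamma_{a'}(x_t;s,y)}{\varphi_\sigma(y-x_a)} .
$$

Then

$$
\|X_a\|_4+\|X_{a'}\|_4\le C\sigma^{-1/2},\qquad\|X_{a'}-X_a\|_4\le Cn(t-t_a)\,\sigma^{-3/2}. \tag{18}
$$

*Proof.* If $t=t_a$, both variables equal $\sigma^{-1/2}v^{\mathrm T}\zeta$. Otherwise, put $\eta=(x_t-x_a)/\sqrt{t-t_a}$ and $\gamma=\sqrt{(t-t_a)/\sigma}$. Applying $-\nabla_y$ to Mehler's formula gives

$$
\frac{\Gamma(z_t;s,y)}{\varphi_\sigma(y-x_a)}=\sigma^{-1/2}\sum_\alpha\gamma^{|\alpha|}\,\mathrm{He}_\alpha(\eta)\,(\zeta-\nabla)\mathrm{He}_\alpha(\zeta).
$$

By comparison with (11), the terms with $|\alpha|\le1$ sum to $\Gamma_a(x_t;s,y)/\varphi_\sigma(y-x_a)$.

Consider the $L^2$ space of the two increments $x_{a'}-x_a$ and $x_t-x_{a'}$. Let $\mathcal T$ be the orthogonal projection onto the functions that are affine in the second increment. It does not raise polynomial degrees, and it fixes affine functions. The same expansion, taken at $a'$, shows that for fixed $y$,

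$$
\Gamma_{a'}(x_t;s,y)=\mathcal T\,\Gamma(z_t;s,y).
$$

Consequently $X_{a'}=\sum_{j\ge0}Y_j$ and $X_a=Y_0+Y_1$, where

$$
Y_j=\sigma^{-1/2}\gamma^j\sum_{|\alpha|=j}\big(\mathcal T\mathrm{He}_\alpha(\eta)\big)\,v^{\mathrm T}(\zeta-\nabla)\mathrm{He}_\alpha(\zeta).
$$

On the span of the Hermite polynomials of degree $j$, the operator $v^{\mathrm T}(\zeta-\nabla)$ has $L^2$ norm $\sqrt{j+1}$. For the first coordinate vector this follows from the Hermite recurrence, and for general $v$ from rotation invariance.

Now apply hypercontractivity first in $\zeta$, conditionally on the path, and then in the increments. There are at most $n^j$ indices with $|\alpha|=j$, so

$$
\|Y_j\|_4^2\le3^{j+1}(j+1)\frac{\gamma^{2j}}\sigma\sum_{|\alpha|=j}\|\mathcal T\mathrm{He}_\alpha(\eta)\|_4^2\le\frac{3(j+1)}\sigma\,(9n\gamma^2)^j .
$$

Since $9n\gamma^2\le\frac14$, summing the norms over $j\ge0$ and over $j\ge2$ gives (18). ■

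**Theorem 4:** Let Assumption 1 hold. There are constants $K$, $C_0$ and $C$, depending only on $L$ and $n_u$, such that the following holds for every $h=1/N$ with $N\ge2$. Algorithm 1 finishes every batch in time. It uses at most $C$ work units in each sampling interval and none before $t=0$. Its closed-loop cost satisfies

$$
J(u)-J^*\le C\,n\,h\,\log^2(1/h). \tag{19}
$$

*Proof. Work.* By Lemma 2, the batch (14) takes at most

$$
C\sum_{j\le m/6}(1+2^m512^{-j})\,64^j\le C\,2^m
$$

units. Level $m$ has $2^m$ turns per period, so a constant $C_0$ suffices. The other steps take at most $C$ units.

For the error analysis, fix $k$ with $t_k\ge\tau_0$ and a time $t<1$ in $[t_{k+1},t_{k+2})$. All anchors, kernels and batches below are those valid at $t_k$. Let $v$ be a unit vector that may depend on the path.

*Weights.* Define

$$
\omega_m^2=\begin{cases}r_m&\text{if }t_k\ge2\tau_m,\\1&\text{if }\tau_m\le t_k<2\tau_m,\\0&\text{if }t_k<\tau_m.\end{cases}
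$$

We claim that the weights of level $m$ satisfy

$$
\|v^{\mathrm T}w(\xi^k)\|_4\le C\omega_m. \tag{20}
$$

Suppose $t_k\ge2\tau_m$. Then $t_k-\bar t_{m+1}\le4\tau_m$ and $\sigma\ge r_m$. Conditionally on $\sigma$, Lemma 3 therefore applies at time $t_k$ with $a=a_{m+1}$ and $a'=a_m$.

- If $\sigma\ge2r_m$, the indicators in $\Gamma^m$ and $\Gamma^{m+1}$ both equal one. The conditional norm is at most $Cn\tau_m\sigma^{-3/2}/\mu(\sigma)\le C\sqrt{r_m}$.
- If $\sigma<2r_m$, only $\Gamma^m$ can be nonzero. The conditional norm is at most $C\sigma^{-1/2}/\mu(\sigma)\le C\sqrt{r_m}$.

Suppose instead $\tau_m\le t_k<2\tau_m$. Then $\Gamma^{m+1}=0$, and the weight vanishes unless $\sigma\ge r_m$. Lemma 3 with $a=a'=a_m$ gives the bound $C\sigma^{-1/2}/\mu(\sigma)\le C$. Levels with $t_k<\tau_m$ contribute nothing. This proves (20).

*Sampling error.* Under $\mathbb P_0$, all samples in all batches are independent given the path. By (16) and (20), a sample with indices $m,j$ satisfies

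$$
\|v^{\mathrm T}w(\xi^k)D_j(\tilde z)\|_4\le C\omega_m64^{-j}.
$$

By (15), the deviation of $v^{\mathrm T}\hat\Pi(\xi^k)$ from its conditional mean has squared $L^4$ norm at most

$$
C\sum_m\sum_j\frac{\omega_m^2\,64^{-2j}}{2^m512^{-j}}\le C\sum_m\omega_m^22^{-m}.
$$

By (12), (13), (16) and (20), the conditional mean differs from $v^{\mathrm T}\Pi(\xi^k)$ by at most $C\sum_m\omega_m2^{-m}$ in $L^4$. By Cauchy–Schwarz, the square of this sum obeys the same bound.

We have $r_m2^{-m}=144n\tau_0$. Only one level satisfies $\tau_m\le t_k<2\tau_m$, and for it $2^{-m}\le2\tau_0/t_k$. Hence

$$
\|v^{\mathrm T}(\hat\Pi-\Pi)(\xi^k)\|_4^2\le C\big(n\Lambda\tau_0+\tau_0/t_k\big). \tag{21}
$$

*Predictor error.* We have $t-\bar t_0\le2\tau_0+2h\le4\tau_0$. In the integral $v^{\mathrm T}p(z_t)=v^{\mathrm T}\mathcal KH(z_t)$, the times $s<\bar t_0+r_0$ contribute at most $C\int_0^{r_0}\sigma^{-1/2}d\sigma$. For later times, apply Lemma 3 with $a=a_0$ and $a'=z_t$, noting that $\Gamma_{z_t}(x_t;\cdot)=\Gamma(z_t;\cdot)$. This gives

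$$
\|v^{\mathrm T}(p(z_t)-\Pi(x_t))\|_4\le C\sqrt{r_0}+C\int_{r_0}^\infty n\tau_0\,\sigma^{-3/2}d\sigma\le C\sqrt{n\tau_0}. \tag{22}
$$

*Delay and hold.* For unit vectors $v_1,v_2$ we have $\mathbb E_0|v_1^{\mathrm T}(\zeta\zeta^{\mathrm T}-I)v_2|\le2$. By (11) and $r_0\ge h$, the Jacobian of $\Pi$ has norm at most $C\int_h^1d\sigma/\sigma\le C\Lambda$. Since $\|x_t-\xi^k\|_4^2\le Cnh$,

$$
\|\Pi(x_t)-\Pi(\xi^k)\|_4^2\le Cn\Lambda^2h. \tag{23}
$$

*Closed loop.* Write

$$
g(z_t)-\hat g^k=d(z_t)-d(z_{t_k})+\big(G(z_t)-G(z_{t_k})\big)^{\mathrm T}p(z_t)+G(z_{t_k})^{\mathrm T}\big(p(z_t)-\hat\Pi(\xi^k)\big).
$$

By Assumption 1, the terms containing differences of $d$ and $G$ have squared $L^4$ norm at most $Cnh$. For the last term, use (21)–(23), with $v$ ranging over the normalized nonzero columns of $G(z_{t_k})$. With (7), (2) and $\tau_0=\Lambda h$, we obtain

$$
\mathbb E\,R(z_t,u_t)\le C\|g(z_t)-\hat g^k\|_4^2\le C\big(n\Lambda^2h+\Lambda h/t_k\big).
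$$

On the remaining interval $[0,\tau_0+h)$ we use $R\le C$. Integrating, and using (6) and $\sum_{k=1}^Nh/t_k\le C\Lambda$, proves (19). ■

The proof shows where the rate comes from. Level $m$ estimates a correction of variance of order $r_m$ and must renew it after time $\tau_m$. These two quantities are proportional, so every level needs the same share of the processor and contributes the same error. Sharing the processor among $\Lambda$ levels costs one logarithm, and adding their errors costs the other. The next section shows that both are necessary.

## VI. Lower Bounds

We now allow far more powerful controllers. They may be randomized, observe the state continuously, change the control continuously, and compute for free. Model evaluations are made at stopping times, at adaptively chosen points, and are answered immediately.

**Theorem 5:** There are absolute constants $c_1>0$ and $S_0$ with the following property. Let $n,n_u\ge1$ and $S\ge S_0$. For every controller that makes at most $S$ model evaluations, there is a problem satisfying Assumption 1 with $L=1$ on which

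$$
J(u)-J^*\ge c_1\frac{(\log S)^2}{S}.
$$

*Proof.* We bound the average loss over a random family of problems, as is customary for randomized algorithms [19]. Take $n=n_u=1$, $f=d=0$, $G=1$ and $U=[-1,1]$. In higher dimensions, let $U$ be the unit ball, let $G_{11}=1$ be the only nonzero entry of $G$, and let $l$ depend only on time and the first state. The other states are then independent noise, and the other controls only add cost.

In this proof, redefine $\Lambda=\lfloor\frac14\log_4S\rfloor$ and $r_m=4^{-m-1}$ for $m=1,\dots,\Lambda$. A *box of scale* $r$ is a set

$$
[ir,(i+1)r)\times[j\sqrt r,(j+1)\sqrt r)\subset[0,1)\times\mathbb R,\qquad i,j\in\mathbb Z .
$$

To each box $B$ of scale $r_m$ attach an independent variable $\theta_B\sim\mathcal N(0,\Lambda/(Sr_m))$, and put $\theta=\sum_B\theta_B\mathbf 1_B$. Then

$$
\operatorname{Var}\theta(z)\le\epsilon^2:=6\Lambda S^{-3/4},
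$$

and $\epsilon\le1$ for large $S$.

Choose $\delta$, a power of $1/4$, with $\delta\le\min\{r_\Lambda,\epsilon^8\}$. Call the boxes of scale $\delta$ *cells*. The function $\theta$ is constant on each cell. Let $\eta$ take an independent standard normal value on each cell, and set

$$
l=\operatorname{sign}(\theta+\eta).
$$

Expectations now include the draw of $(\theta,\eta)$, which under $\mathbb P_0$ is independent of the path and of the controller's random numbers.

*Step 1: The optimal control is almost linear in $\theta$.* With $c_0=\sqrt{2/\pi}$, we have $|\mathbb E_0[l\mid\theta]-c_0\theta|\le C|\theta|^3$.

Given $\theta$, the quantity $\mathcal K(l-\mathbb E_0[l\mid\theta])(z)$ is a weighted sum of independent, centered, bounded variables, one per cell. The absolute values of the weights sum to at most $2$, and each is at most $2\sqrt\delta$. By Hoeffding's inequality, the sum has $L^8$ norm at most $C\delta^{1/4}$. Thus, uniformly in $z$,

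$$
\|\mathcal Kl-c_0\mathcal K\theta\|_8\le C\epsilon^2,\qquad\|\mathcal Kl\|_8\le C\epsilon .
$$

In this problem $|H-l|\le\min\{|p|,p^2\}$. The first of these bounds, together with (5) and (4) for $\kappa\le\frac12$, gives $\|p\|_8\le C\epsilon$. The second then gives $\|p-\mathcal Kl\|_4\le C\epsilon^2$. Finally, $|u^*+p|\le p^2$. Using (2), we conclude that

$$
\mathbb E\,|u^*(z_t)+c_0\mathcal K\theta(z_t)|^2\le C\epsilon^4\le C\Lambda^2S^{-3/2}. \tag{24}
$$

*Step 2: The remaining uncertainty.* Let $t\le\frac12$. For each $m$, let $B_m(t)$ be the box of scale $r_m$ with indices $i=\lceil t/r_m\rceil+1$ and $j=\lceil x_t/\sqrt{r_m}\rceil+1$. Its points $(s,y)$ satisfy

$$
r_m\le s-t<3r_m,\qquad\sqrt{r_m}\le y-x_t<3\sqrt{r_m}. \tag{25}
$$

These $\Lambda$ boxes are disjoint. The formula for $\Gamma$ gives $\mathcal K\mathbf 1_{B_m(t)}(z_t)\ge C^{-1}\sqrt{r_m}$. Let $q_m(t)$ be the number of evaluations made up to time $t$ at points of $B_m(t)$.

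Let $\mathcal F_t$ be generated by the controller's random numbers, the path up to $t$, and the values of $\theta+\eta$ on the cells evaluated so far. This contains everything the controller knows.

Under $\mathbb P_0$, the likelihood of $\theta$ is a product of one Gaussian factor per evaluated cell, regardless of how the cells were chosen. The conditional law of $\theta$ given $\mathcal F_t$ is therefore Gaussian. It is the same under $\mathbb P$, because $Z_t$ is $\mathcal F_t$-measurable.

Consider a direction $\chi=\sum_m\chi_m\mathbf 1_{B_m(t)}$. Since the boxes are disjoint, the quadratic form of the conditional precision at $\chi$ is at most $\sum_m\chi_m^2(Sr_m/\Lambda+q_m(t))$. By Cauchy–Schwarz,

$$
\operatorname{Var}\big(\mathcal K\theta(z_t)\mid\mathcal F_t\big)\ge\frac{(\mathcal K\chi(z_t))^2}{\sum_m\chi_m^2\,(Sr_m/\Lambda+q_m(t))}.
$$

We maximize over $\chi$. Since $u_t$ is $\mathcal F_t$-measurable, this gives

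$$
\mathbb E\,|u_t+c_0\mathcal K\theta(z_t)|^2\ge C^{-1}\,\mathbb E\sum_{m=1}^\Lambda\frac1{S/\Lambda+q_m(t)/r_m}. \tag{26}
$$

*Step 3: On average, an evaluation helps at only boundedly many scales.* Consider an evaluation made at a stopping time $T$ at a point $(s,y)$. It contributes to $\sum_mq_m(t)/r_m$ only when $T\le t<s$. By (25), its contribution is then at most

$$
\frac3{s-t}\,\mathbf 1\{|y-x_t|\le3\sqrt{s-t}\}.
$$

Given the past at time $T$, this event has $\mathbb P_0$-probability at most $C\sqrt{(s-t)/(t-T)}$. By the conditional form of (2), its $\mathbb P$-probability is at most $C((s-t)/(t-T))^{1/4}$. Moreover,

$$
\int_T^s(s-t)^{-3/4}(t-T)^{-1/4}dt=\pi\sqrt2 .
$$

Summing over the evaluations gives

$$
\mathbb E\int_0^{1/2}\sum_{m=1}^\Lambda\Big(\frac S\Lambda+\frac{q_m(t)}{r_m}\Big)dt\le CS. \tag{27}
$$

By Cauchy–Schwarz, (26) and (27) imply

$$
\mathbb E\int_0^{1/2}|u_t+c_0\mathcal K\theta(z_t)|^2dt\ge C^{-1}\frac{\Lambda^2}S .
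$$

Together with (6) and (24), the average loss is at least $C^{-1}\Lambda^2/S-C\Lambda^2S^{-3/2}$. For large $S$ this is at least $c_1(\log S)^2/S$. Some realization of $l$ has at least the average loss. ■

**Corollary 6:** Fix $n$, $n_u$ and $L$. Let $\mathcal E(S)$ be the infimum, over all controllers running at processor speed $S$ from time $0$, of the worst-case loss under Assumption 1. For all $S\ge C$,

$$
c_1\frac{(\log S)^2}S\le\mathcal E(S)\le C\,n\,\frac{(\log S)^2}S .
$$

*Proof.* Such a controller makes at most $S$ evaluations, so Theorem 5 applies. For the upper bound, use Theorem 4 with $N=\lfloor S/C\rfloor$, where $C$ bounds the work per interval. ■

The lower bound charges nothing for delay, while the upper bound includes all of it. In fixed dimension, computational delay therefore changes the minimax loss by at most a constant factor.

Finally, we compare with unlimited computation at a fixed sampling time.

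**Proposition 7:** There is a problem with smooth data, satisfying Assumption 1 with $L=1$, such that for every $h=1/N$ with $N\ge2$, every control that is chosen at $t_k$ and held on $[t_k,t_{k+1})$ has loss at least $C^{-1}h$.

*Proof.* Take $f,d,G,U$ as in Theorem 5, $x_0=\pi/2$, and

$$
p=(1-e^{-(1-t)/2})\cos x,\qquad l=\tfrac12\sin x+\tfrac12p^2 .
$$

Then (5) holds with $H=\frac12\sin x$, and $u^*=-p$. Let $t\le\frac12$ lie in $[t_k,t_{k+1})$. Under $\mathbb P_0$, the increment $x_t-x_{t_k}$ is symmetric and independent of the past, and $\mathbb E_0\sin x_{t_k}=e^{-t_k/2}$. Hence

$$
\|u_t+p(z_t)\|_1\ge\tfrac15\,\mathbb E_0|\sin x_{t_k}|\;\mathbb E_0|\sin(x_t-x_{t_k})|\ge C^{-1}\sqrt{t-t_k}.
$$

The claim follows from (2) and (6) by integrating over $t\le\frac12$. ■

## VII. Conclusions and Outlook

We have combined advanced steps, multi-level updates and tangential predictors, the three ingredients of the AS-RTI [20], with multilevel sampling. For problem (1) under Assumption 1, the resulting controller approaches the cost of the globally optimal stochastic feedback with bounded work per sample. Its loss is of order $(\log S)^2/S$ at processor speed $S$, and no controller has a better worst-case rate.

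The constants obtained in Lemma 2 grow at least exponentially with $L$, and thus with the horizon length and the inverse noise intensity. We have not tested the scheme numerically and do not claim that it is practical in its present form. The bounds in Corollary 6 differ by a factor of order $n$, and better rates may hold for classes with bounded derivatives. Degenerate noise, hard state constraints and infinite horizons are not covered. A natural next step is to sample the advanced points around a nominal closed-loop prediction, with the aim of reducing the constants.

## References

[1] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization*, 91(1):26, 2025.

[2] F. Bertoli and A. N. Bishop. Nonlinear stochastic receding horizon control: stability, robustness and Monte Carlo methods for control approximation. arXiv:1507.02780, 2015.

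[3] H. G. Bock, M. Diehl, E. A. Kostina, and J. P. Schlöder. Constrained optimal feedback control of systems governed by large differential algebraic equations. In *Real-Time PDE-Constrained Optimization*. SIAM, 2007.

[4] M. Broadie and P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance*, 7(4), 2004.

[5] M. Diehl, H. G. Bock, J. P. Schlöder, R. Findeisen, Z. Nagy, and F. Allgöwer. Real-time optimization and nonlinear model predictive control of processes governed by differential-algebraic equations. *Journal of Process Control*, 12(4):577–585, 2002.

[6] W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *Journal of Scientific Computing*, 79, 2019.

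[7] J. Frey, A. Nurkanović, and M. Diehl. Advanced-step real-time iterations with four levels – new error bounds and fast implementation in acados. arXiv:2403.07101, 2024.

[8] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[9] E. Hairer, C. Lubich, and M. Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. *SIAM Journal on Scientific and Statistical Computing*, 6(3), 1985. (Dyadic splitting of a time convolution, as in Section III-C.)

[10] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, LNCS 2179. Springer, 2001.

[11] P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, and X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 55(1), 2019.

[12] M. Hutzenthaler, A. Jentzen, and T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Foundations of Computational Mathematics*, 22, 2022.

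[13] M. Hutzenthaler, A. Jentzen, T. Kruse, and T. A. Nguyen. Overcoming the curse of dimensionality in the numerical approximation of backward stochastic differential equations. *Journal of Numerical Mathematics*, 31(1), 2023.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] H. J. Kappen. Linear theory for control of nonlinear stochastic systems. *Physical Review Letters*, 95:200201, 2005.

[16] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

[17] F. Messerer, K. Baumgärtner, S. Lucia, and M. Diehl. Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. arXiv:2403.04559, 2024.

[18] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer, 1988.

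[20] A. Nurkanović, A. Zanelli, S. Albrecht, and M. Diehl. The advanced step real time iteration for NMPC. In *Proceedings of the IEEE Conference on Decision and Control (CDC)*, 2019.

[21] M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4(1), 1979.

[22] A. Zanelli, Q. Tran-Dinh, and M. Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, 134, 2021.

[23] V. M. Zavala and L. T. Biegler. The advanced step NMPC controller: Optimality, stability and robustness. *Automatica*, 45:86–93, 2009.
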